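\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\prob}[1]{\mathsf{Pr}\left( #1 \right)}
\newcommand{\Gt}{\widetilde{G}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{On the Number of Thresholds and the Failure of Indexability
  in Restless Hidden Markov Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the restless hidden Markov bandit of Meshram, Manjunath and
Gopalan, in which an arm has two hidden states, emits a noisy binary
signal when sampled, and has action-dependent transitions. They
conjectured that one threshold on the belief always describes an optimal
single-arm policy, and they expected Whittle indexability to hold in
general. We show that both properties can fail in every finite pattern.
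Given any $N\times N$ array of actions, there are an arm, $N$ ordered
beliefs and $N$ ordered subsidies at which the array lists the unique
optimal actions, for all discount factors $\beta$ close enough to one.
Thus no constant bounds the number of thresholds, or the number of times
that a belief enters and leaves the passive set as the subsidy grows. The
arm has a binary symmetric signal and reverses its state when it is not
sampled. For each such $\beta$, the pattern survives small perturbations
that put all the probabilities strictly between zero and one.

We also show that, for every $\beta$ close enough to one, some arm has at
least $(1-\beta)^{-1/300}$ thresholds, even if we count only alternations
between beliefs at which the two actions differ in value by at least
$(1-\beta)^4$. At this accuracy, and for subsidies in $[0,1]$, no arm has
more than $2(1-\beta)^{-5/2}$ thresholds.
\end{abstract}

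\section{Introduction}
\label{sec:intro}

Whittle's approach to a restless multi-armed bandit \cite{Whittle88}
treats each arm separately and pays a subsidy whenever the arm is not
sampled. If the set of states in which it is optimal not to sample grows
with the subsidy, the arm is indexable, and the subsidy at which a state
joins that set is its index. For an arm with two hidden states, decisions
depend on a belief in $[0,1]$. The usual analysis first shows that the
optimal action changes once as the belief increases, and then that it
changes once as the subsidy increases. This paper asks how badly these two
statements can fail.

\subsection{Motivation}

Meshram, Manjunath and Gopalan \cite{MMG} introduced a two-state arm whose
state is never observed and whose transitions depend on the action. For
small discount factors they describe the optimal policy as a threshold
policy outside a `hole', an interval of beliefs on which the action is
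left undetermined. They prove a corresponding approximate form of
indexability. They attribute both the hole and the restriction on the
discount factor to their method of proof. Their Conjecture~1 asserts that
a threshold policy is optimal for all parameters, and they express the
same expectation for indexability.

A single counterexample would leave room for a theorem that is nearly as
useful. The model has only two states, two actions and two signals, so one
might hope that three or five thresholds always suffice. One might also
hope that only a few subsidies make the two actions equally good at a
given belief. A policy could then be stored as a short list of numbers,
and an index could be chosen from a short list of candidates. We show that
neither hope can be realized uniformly in the discount factor.

\subsection{Literature Overview}

When sampling reveals the state and the transitions do not depend on the
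action, two-state arms have threshold policies and are indexable
\cite{LiuZhao10}. For noisy signals, \cite{MMG} obtains exact thresholds
when the two rows of each transition matrix differ by at most $1/5$ or
$1/3$, depending on their order, and indexability if also $\beta<1/3$.
Kaza et al.\ \cite{Kaza} give conditions of the same kind for cumulative
feedback, and they also expect thresholds beyond those conditions. Liu,
Weber and Zhang \cite{LWZ} treat action-independent transitions with
one-sided feedback, under explicit bounds on the discount factor.
Monotonicity conditions for general two-state partially observed Markov
decision processes are given in \cite{Krishnamurthy}. Recent work includes
a verification framework for real-valued states \cite{NinoMora26} and
Lipschitz conditions for state-revealing arms with more states
\cite{Krishna26}. All of these results are sufficient conditions for a
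simple policy.

In the other direction, it has been known since \cite{Whittle88} that
general restless arms need not be indexable. Liu and Jia \cite{LiuJia26}
give a partially observed arm with three hidden states that violates a
weak form of indexability. In the two-state machine model of Ross
\cite{Ross71}, which has three actions, the optimal policy can have four
regions but no more. The examples in the present paper have two states and
two actions, and their number of regions is unbounded.

We borrow two ideas. Subtracting a potential from the value function is
the reward shaping of \cite{Ng99}. Comparing two experiments by performing
them in either order is the interchange argument of Feldman
\cite{Feldman62} and Berry \cite{Berry72}. They use it to establish
monotone policies, whereas we use it to show that a policy oscillates.

\subsection{Summary of the Contributions}

We construct a family of arms with a weak binary symmetric signal and a
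state that reverses when the arm is not sampled. After rescaling, the
belief is close to a random walk with steps $-m\pm1$, and not sampling
reflects it about the origin. Theorem~\ref{thm:lattice} considers the
positive integer combinations $x$ of $m+1$ and $m-1$. Under explicit
conditions on the signal, the subsidy and the discount factor, it shows
that sampling is uniquely optimal at $x$ and not sampling is uniquely
optimal at $-x$. For irrational $m$, both sets of points are dense.

Theorem~\ref{thm:pattern} deduces that every finite array of actions
occurs on a grid of beliefs and subsidies, once $\beta$ is close enough to
one. Hence Conjecture~1 of \cite{MMG} is false, and it remains false with
any fixed number of thresholds in place of one. The same is true of
indexability with any fixed number of reversals. The examples can be taken
with all probabilities in $(0,1)$, and with active and passive transition
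probabilities that are arbitrarily close to each other.

Theorem~\ref{thm:count} shows that, at accuracy $(1-\beta)^4$, the
worst-case number of thresholds lies between two positive powers of
$1/(1-\beta)$ as $\beta\to1$. The two exponents are far apart.

\section{Model Description and Preliminaries}
\label{sec:model}

We use the single-arm model and notation of \cite{MMG}. The hidden state
is $0$ or $1$. Sampling in state $i$ produces the signal $1$ with
probability $\rho_i$ and earns the reward $\rho_i$, where
$0<\rho_0<\rho_1<1$. The next state is then $0$ with probability $\mu_i$.
Not sampling produces no signal and earns the subsidy $\eta_2$, and the
next state is $0$ with probability $\lambda_i$. Rewards are discounted by
$\beta\in(0,1)$.

Let $\pi$ be the probability of state $0$, and put
$\rho(\pi)=\pi\rho_0+(1-\pi)\rho_1$. After signal $1$, after signal $0$,
and after not sampling, the next belief is, respectively,
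\begin{gather*}
\gamma_1(\pi)=\frac{\pi\rho_0\mu_0+(1-\pi)\rho_1\mu_1}{\rho(\pi)},\qquad
\gamma_0(\pi)=\frac{\pi(1-\rho_0)\mu_0+(1-\pi)(1-\rho_1)\mu_1}
{1-\rho(\pi)},\\
\gamma_2(\pi)=\pi\lambda_0+(1-\pi)\lambda_1 .
\end{gather*}
The value function is $V=\max\{V_S,V_{NS}\}$, where
\begin{align*}
V_S(\pi)&=\rho(\pi)+\beta\left[\rho(\pi)V(\gamma_1(\pi))
 +(1-\rho(\pi))V(\gamma_0(\pi))\right],\\
V_{NS}(\pi)&=\eta_2+\beta V(\gamma_2(\pi)).
\end{align*}
The reward of a fixed rule that maps past signals to actions is affine in
the initial belief. Each of $V$, $V_S$ and $V_{NS}$ is a supremum of such
rewards, and is therefore convex.

\begin{definition}
An arm has \emph{at least $N$ thresholds} at a given subsidy if there are
beliefs $\pi_0<\dots<\pi_N$ at which $V_S-V_{NS}$ is nonzero and
alternates in sign. The arm is \emph{indexable} if the passive set
$\{\pi:V_S(\pi)\le V_{NS}(\pi)\}$ increases from $\emptyset$ to $[0,1]$
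with $\eta_2$.
\end{definition}

We now define the examples.

\begin{definition}
For $0<m\le1/2$ and $0<\sigma\le1/2$, an \emph{$(m,\sigma)$-arm} has
\[
\rho_0=\frac{1-\sigma}{2},\qquad \rho_1=\frac{1+\sigma}{2},\qquad
\lambda_0=0,\qquad \lambda_1=1 .
\]
It is of \emph{type I} if $(\mu_0,\mu_1)=(1,m\sigma)$, and of
\emph{type II} if $(\mu_0,\mu_1)=(0,1-m\sigma)$.
\end{definition}

Sampling a type I arm wears it out slowly. A type II arm alternates its
state under both actions, except for an event of probability $m\sigma$
when it is sampled in state $1$. Every result about these arms holds for
both types.

Rescale the belief and the subsidy by writing
\begin{equation}
\pi=\frac{1-\sigma x}{2},\qquad \eta_2=\frac{1+\sigma^2w}{2},\qquad
w=\frac{1+m^2}{2m}+\kappa,
\label{eq:scale}
\end{equation}
where $|x|\le1/\sigma$ and $0<\kappa\le1/2$. Then $0<w\le1/m$, so
$\eta_2\in(\rho_0,\rho_1)$ whenever $\sigma<m$. Also,
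$\rho(\pi)-\eta_2=\sigma^2(x-w)/2$. Throughout, we write
\[
\delta:=\sigma+1-\beta .
\]

Not sampling sends $x$ to $-x$. By Bayes' rule, sampling sends $x$ to
$s\varphi_\pm(x)$ with probability $p_\pm(x)$, where $s=1$ for type I,
$s=-1$ for type II, and
\[
p_\pm(x)=\frac{1\pm\sigma^2x}{2},\qquad
\varphi_\pm(x)=(1-m\sigma)\frac{x\pm1}{1\pm\sigma^2x}-m .
\]
Define $v$ and $A$ by
\[
V(\pi)=\frac{\eta_2}{1-\beta}+\frac{\sigma^2}{2}v(x),\qquad
V_S(\pi)=\frac{\eta_2}{1-\beta}+\frac{\sigma^2}{2}A(x).
\]
Both functions are convex, and $v\ge0$ because never sampling is allowed.
The dynamic program becomes
\begin{equation}
v(x)=\max\{A(x),\beta v(-x)\},\qquad
A(x)=x-w+\beta\sum_\pm p_\pm(x)\,v(s\varphi_\pm(x)).
\label{eq:bellman}
\end{equation}
The advantage of sampling is $V_S-V_{NS}=\sigma^2D/2$, where
$D(x):=A(x)-\beta v(-x)$.

\begin{lemma}
\label{lem:reduce}
We have $v(x)=\max\{0,A(x),\beta A(-x)\}$. Consequently, if $A(x)>0$ and
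$A(-x)<\beta A(x)$, then
\[
D(x)=(1-\beta^2)A(x)>0,\qquad D(-x)=A(-x)-\beta A(x)<0 .
\]
\end{lemma}

\begin{IEEEproof}
Using \eqref{eq:bellman} twice gives
$v(x)=\max\{A(x),\beta A(-x),\beta^2v(x)\}$. If $v(x)>0$, the third term
is smaller than $v(x)$. If $v(x)=0$, the first two terms are nonpositive.
This proves the formula. Under the further hypotheses it gives $v(x)=A(x)$
and $v(-x)=\beta A(x)$.
\end{IEEEproof}

\emph{Notation.} We write $Y_t$ for the simple symmetric random walk
started at $0$, and $b(n,k):=\prob{Y_n=k}$. The distance from $y$ to the
nearest integer is $\|y\|$. Logarithms are natural.

\section{Optimal Actions for the Single-Armed Bandit}
\label{sec:single}

By Lemma~\ref{lem:reduce}, the task is to compare $A(x)$ with $A(-x)$.
Define
\[
\Phi(x):=\frac{x^2}{2m},\qquad
P_\pm f(x):=\tfrac12f(x\pm m-1)+\tfrac12f(x\pm m+1).
\]
The operators $P_+$ and $P_-$ commute. If $f$ is even, then
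$P_-f(-x)=P_+f(x)$. The subsidy in \eqref{eq:scale} was chosen so that
\begin{equation}
x-w+P_-\Phi(x)=\Phi(x)-\kappa .
\label{eq:potential}
\end{equation}

We first describe the idea informally. When $\delta$ is small, the belief
moves almost according to $P_-$, and reflections are almost free.
Identifying $x$ with $-x$, the sampler can move according to either $P_-$
or $P_+$, or stop sampling for good. By \eqref{eq:potential}, the total
reward is $\Phi$ at the starting point, less $\kappa$ for each move, less
$\Phi$ at the stopping point. For small $\kappa$, the sampler should
therefore try to land almost exactly on $0$. From $nm+k$, this can be done
with $n$ moves of $P_-$. We will show that $P_-$ is then the better first
move, whatever the sign of $nm+k$.

The proof works directly with the actual arm and the functions
\begin{align*}
U(x)&:=\max\{0,A(x),A(-x)\}, & C(x)&:=\Phi(x)-U(x),\\
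G(x)&:=U(x)-A(x), & \Gt(x)&:=U(x)-A(-x).
\end{align*}
The function $U$ is even and convex, and $\beta U\le v\le U$ by
Lemma~\ref{lem:reduce}. The nonnegative functions $G$ and $\Gt$ measure
the loss from choosing $P_-$ and $P_+$, respectively. Let
\[
I:=\{x:U(x)=0\},\qquad g:=-A(0).
\]
At every point outside $I$, at least one of $G$ and $\Gt$ vanishes. The
next three lemmas are proved in the Appendix.

\begin{lemma}[Quadratic upper bound]
\label{lem:upper}
If $\sigma\le\kappa$, then $A(x)\le\Phi(x)-\kappa/2$ for all
$|x|\le1/\sigma$. In particular, $0\le C\le\Phi$, $U(0)=C(0)=0$, and
$G(0)=\Gt(0)=g\ge\kappa/2$.
\end{lemma}

\begin{lemma}[Approximate interchange]
\label{lem:approx}
Let $R\ge10$, and suppose that $\epsilon:=3R^2\delta/m\le\kappa/2$. Then
$\sigma\le\kappa$ and $4R\le1/\sigma$. For $|x|\le R$,
\begin{equation}
|G-(\kappa+P_-C-C)|\le\epsilon,\qquad
|\Gt-(\kappa+P_+C-C)|\le\epsilon,\qquad G\le\frac2m .
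\label{eq:slack}
\end{equation}
For $|x|\le R-2$,
\begin{equation}
\left|(G-P_+G)-(\Gt-P_-\Gt)\right|\le4\epsilon .
\label{eq:interchange}
\end{equation}
\end{lemma}

\begin{lemma}[The stopping set is small]
\label{lem:small}
Assume the hypotheses of Lemma~\ref{lem:approx}, with
$R\ge32\kappa^{-2/3}m^{-2}$. Let $L\ge1$ be an integer, and suppose that
\begin{equation}
0<\Delta\le\min_{1\le j\le L}\|jm\|,\qquad
0<\kappa\le\frac{(m\Delta)^6}{(16L)^3}.
\label{eq:kappa}
\end{equation}
Then $I\subset(-1,1)$. Moreover, $U(y)\ge\Delta^2/(4m)$ whenever
$|y|\le1/\sigma$ and $y\equiv j(m+1)\pmod 2$ for some $1\le j\le L$.
\end{lemma}

Define
\[
\Gamma_n:=\{nm+k: b(n,k)>0\},\qquad \Gamma:=\bigcup_{n\ge1}\Gamma_n .
\]
Thus $\Gamma$ is the additive semigroup generated by $m+1$ and $m-1$. Each
point of $\Gamma_n$ is congruent to $n(m+1)$ modulo $2$. The following
theorem is the basis of all our examples.

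\begin{theorem}[Opposite actions on $\Gamma$ and $-\Gamma$]
\label{thm:lattice}
Let $x=nm+k$, where $n\ge1$ and $b:=b(n,k)>0$. Let $L$ be an integer with
\begin{equation}
L\ge\frac{7n}{m}+\frac{2}{m^2}\log\frac{16n}{b}.
\label{eq:L}
\end{equation}
Suppose that $\Delta$ and $\kappa$ satisfy \eqref{eq:kappa}, and that
\begin{equation}
\delta\le10^{-13}\,m^7\kappa^7b^4n^{-10}.
\label{eq:delta}
\end{equation}
Then, for the $(m,\sigma)$-arm,
\begin{equation}
A(x)\ge\frac{\Delta^2}{4m},\qquad A(x)-A(-x)\ge\frac{\kappa b}{4},
\label{eq:Agap}
\end{equation}
and
\begin{equation}
D(x)\ge(1-\beta)\frac{\Delta^2}{4m},\qquad D(-x)\le-\frac{\kappa b}{8}.
\label{eq:Dgap}
\end{equation}
\end{theorem}

\begin{remark}
Take $m=\sqrt2-1$. The points of $\Gamma_1\cup\Gamma_2$ are approximately
$-1.17$, $-0.59$, $0.83$, $1.41$ and $2.83$. If $\kappa$ is small and
$\delta$ is then small enough, sampling is uniquely optimal at these
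points and not sampling is uniquely optimal at their negatives. This
already gives seven thresholds.
\end{remark}

\begin{IEEEproof}
Put
\[
T:=\left\lceil\frac{576n^3}{m^2\kappa^2b}\right\rceil,\qquad R:=3T,\qquad
\epsilon:=\frac{27T^2\delta}{m}.
\]
Since $T\le600n^3/(m^2\kappa^2b)$ and $27\cdot256\cdot600^3<10^{13}$,
condition \eqref{eq:delta} gives
\begin{equation}
\epsilon\le\frac{\kappa b}{256nT}.
\label{eq:eps}
\end{equation}
Hence Lemmas~\ref{lem:upper}--\ref{lem:small} all apply. We show that $G$
is small on $\Gamma_1,\dots,\Gamma_{n+1}$, and then that $\Gt(x)$ is
larger.

\emph{Step 1: An upper bound on $G$.} Let $y\in\Gamma_j$ with
$1\le j\le n+1$, so that $|y|\le3n$. We claim that
\begin{equation}
G(y)\le\zeta:=\frac{gb}{8n}+\frac{18n^2}{m^2\kappa T}+4\epsilon T .
\label{eq:zeta}
\end{equation}
Let $X_t:=y+tm+Y_t$ be the walk with transition operator $P_+$. Then
$X_t\in\Gamma_{j+t}$, and $|X_t|\le3n+2T\le R-2$ for $t\le T$. Let $\tau$
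be the first $t\in\{0,\dots,T\}$ at which $G(X_t)=0$ or $X_t\in I$, with
$\tau=\infty$ if there is none.

For $t<\tau\wedge T$ we have $\Gt(X_t)=0$. Since $\Gt\ge0$ everywhere and
$\epsilon\le\kappa/2$, \eqref{eq:interchange} and \eqref{eq:slack} give
\[
G(X_t)\le P_+G(X_t)+4\epsilon,\qquad C(X_t)\ge P_+C(X_t)+\kappa/2 .
\]
Apply optional stopping at the bounded time $\tau\wedge T$ to both
inequalities. Using $0\le C\le\Phi$, we obtain
\begin{equation}
G(y)\le E\,G(X_{\tau\wedge T})+4\epsilon T,\qquad
\prob{\tau=\infty}\le\frac{2\Phi(y)}{\kappa T}\le\frac{9n^2}{m\kappa T}.
\label{eq:stopping}
\end{equation}

There are three possibilities at time $\tau\wedge T$. The value of $G$ may
be zero. If $\tau=\infty$, it is at most $2/m$ by \eqref{eq:slack}.
Finally, the walk may be at a point $z\in I$, where convexity of $A$ gives
\[
G(z)\le G(z)+\Gt(z)=-A(z)-A(-z)\le2g .
\]

To bound the probability of the last case, put $t_0:=L-n-1$. By
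Lemma~\ref{lem:small}, a visit to $I$ requires $t>t_0$ and $X_t<1$. We have
\[
E\,e^{-m(X_{t+1}-X_t)}=e^{-m^2}\cosh m\le e^{-m^2/2},
\]
so $e^{-mX_t}$ is a nonnegative supermartingale. Its maximal inequality,
together with $y\ge-(n+1)$, gives
\[
\prob{X_t<1\text{ for some }t\ge t_0}
\le e^mE\,e^{-mX_{t_0}}
\le e^{m(n+2)-m^2t_0/2}\le\frac{b}{16n}.
\]
The last step uses $t_0\ge6n/m+2m^{-2}\log(16n/b)$, which follows from
\eqref{eq:L} and $n+1\le n/m$. Substituting these bounds in
\eqref{eq:stopping} proves \eqref{eq:zeta}.

\emph{Step 2: A lower bound on $\Gt$.} We claim that, for $0\le j\le n$
and all $l$ with $b(j,l)>0$,
\begin{equation}
\Gt(jm+l)\ge g\,b(j,l)-j(\zeta+4\epsilon).
\label{eq:lower}
\end{equation}
For $j=0$ this is the equality $\Gt(0)=g$. Let $j\ge1$ and $y=jm+l$. The
two points $y+m\pm1$ lie in $\Gamma_{j+1}$, so $P_+G(y)\le\zeta$ by
Step~1. By \eqref{eq:interchange} and $G\ge0$,
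\[
\Gt(y)\ge\tfrac12\Gt\big((j-1)m+l-1\big)
+\tfrac12\Gt\big((j-1)m+l+1\big)-\zeta-4\epsilon .
\]
Apply the induction hypothesis to the two terms on the right. If
$b(j-1,l\pm1)=0$, the required inequality for that term follows from
$\Gt\ge0$ instead. Since $b(j,l)$ is the average of $b(j-1,l-1)$ and
$b(j-1,l+1)$, this proves \eqref{eq:lower}.

\emph{Step 3: Comparison.} By \eqref{eq:zeta} and \eqref{eq:lower},
\[
A(x)-A(-x)=\Gt(x)-G(x)\ge gb-2n(\zeta+4\epsilon)
\ge\frac34gb-\frac{36n^3}{m^2\kappa T}-16n\epsilon T .
\]
Each of the two subtracted terms is at most $\kappa b/16$, by the choice
of $T$ and by \eqref{eq:eps}. As $g\ge\kappa/2$, the difference is at
least $\kappa b/4$.

Lemma~\ref{lem:small} gives $U(x)\ge\Delta^2/(4m)>0$. Since $A(x)>A(-x)$,
we have $U(x)=A(x)$, and \eqref{eq:Agap} follows. Finally,
$(1-\beta)A(x)\le\delta\Phi(x)\le\kappa b/8$ by \eqref{eq:delta}. Thus
$\beta A(x)-A(-x)\ge\kappa b/8$, and Lemma~\ref{lem:reduce} gives
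\eqref{eq:Dgap}.
\end{IEEEproof}

\section{Arbitrary Failure of Threshold Structure and Indexability}
\label{sec:pattern}

Points of $\Gamma$ that are further from the origin in the number of steps
are resolved at smaller values of $\kappa$. This lets us prescribe the
action at one belief separately for several subsidies.

\begin{theorem}[Every finite pattern occurs]
\label{thm:pattern}
Fix an irrational $m\in(0,1/2)$ and an array $B\in\{0,1\}^{N\times N}$.
There is $\delta_0>0$ such that, for each $0<\sigma\le\delta_0/2$, there
are beliefs and subsidies
\[
0<\pi_1<\dots<\pi_N<1,\qquad
\rho_0<\eta_2^{(1)}<\dots<\eta_2^{(N)}<\rho_1
\]
with the following property. For every $\beta\in[1-\delta_0/2,1)$, the
unique optimal action for the $(m,\sigma)$-arm at belief $\pi_i$ and
subsidy $\eta_2^{(j)}$ is to sample if $B_{ij}=1$, and not to sample if
$B_{ij}=0$.
\end{theorem}

\begin{IEEEproof}
First, $\Gamma$ is dense in $\mathbb R$. Indeed, let $J\subset[-M,M]$ be a
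nonempty open interval. Since $m$ is irrational, there is $n\ge2M$ such
that $n(m+1)$ is congruent modulo $2$ to a point of $J$. That point is
$nm+k$ with $k\equiv n\pmod2$ and $|k|\le M+nm\le n$, so it lies in
$\Gamma_n$.

Next we extend Theorem~\ref{thm:lattice} to neighborhoods. Fix
$y=nm+k\in\Gamma_n$ and an integer $L$ satisfying \eqref{eq:L}. Since $m$
is irrational, \eqref{eq:kappa} holds with a fixed $\Delta>0$ for all
sufficiently small $\kappa$. Fix such a $\kappa$. Then \eqref{eq:Agap}
holds at $y$ for all sufficiently small $\delta$.

The function $A$ is convex, and $x-1/m\le A(x)\le\Phi(x)$ by
\eqref{eq:bellman} and Lemma~\ref{lem:upper}. For small $\delta$, it is
therefore Lipschitz on $[-|y|-1,|y|+1]$ with a constant that depends only
on $m$ and $y$. Hence there is a bounded open interval $J\ni y$,
independent of $\sigma$ and $\beta$, on which
\[
A(x)>0,\qquad A(x)-A(-x)\ge\kappa b(n,k)/8 .
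\]
For small enough $\delta$ we also have $(1-\beta)\Phi<\kappa b(n,k)/8$ on
$J$. By Lemma~\ref{lem:reduce}, $D>0$ on $J$ and $D<0$ on $-J$.

Now choose $N$ disjoint bounded open intervals
$J_1^{N+1},\dots,J_N^{N+1}$, ordered from right to left, and put
$\kappa_{N+1}=1/2$. For $j=N,N-1,\dots,1$, proceed as follows. In each
$J_i^{j+1}$, choose a point of $\Gamma$ if $B_{ij}=1$, and a point of
$-\Gamma$ if $B_{ij}=0$. Choose $\kappa_j\in(0,\kappa_{j+1})$ small enough
that the preceding argument applies to all $N$ points. It gives nonempty
open intervals $J_i^j\subset J_i^{j+1}$ and a number $\delta_j>0$ with the
following property: when $\kappa=\kappa_j$ and $\delta\le\delta_j$, the
action $B_{ij}$ is uniquely optimal throughout $J_i^j$.

Finally, choose $x_i\in J_i^1$. Take $\delta_0\le\min_j\delta_j$ small
enough that $\delta_0<m$ and $\delta_0|x_i|<1$ for all $i$. Converting
$x_i$ and $\kappa_j$ by \eqref{eq:scale} gives the required beliefs and
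subsidies.
\end{IEEEproof}

The boundary values $\lambda_0=0$ and $\lambda_1=1$ are not essential.

\begin{corollary}
\label{cor:interior}
For every $N\ge1$ and $\theta>0$, there is $\beta_0<1$ such that, for each
$\beta\in[\beta_0,1)$, some arm has all of the following properties.
\begin{enumerate}
\item The six probabilities $\lambda_i,\mu_i,\rho_i$ are rational and lie
in $(0,1)$, and $|\lambda_i-\mu_i|<\theta$ for $i=0,1$.
\item At some subsidy in $(\rho_0,\rho_1)$, it has at least $N$
thresholds.
\item At some belief, the unique optimal action changes at least $N$ times
as the subsidy increases. In particular, for $N\ge2$ the arm is not
indexable.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Apply Theorem~\ref{thm:pattern} to the $(N+1)\times(N+1)$ checkerboard
array, using a type II arm with $m\sigma<\theta$. Fix an admissible
$\beta$. The finite-horizon values are continuous in the six
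probabilities, because the denominators in $\gamma_0$ and $\gamma_1$ are
positive. They converge uniformly in these probabilities as the horizon
grows. Thus $V_S-V_{NS}$ is continuous in them too. The finitely many
strict inequalities therefore persist under a small perturbation, which we
can choose to satisfy the first property.
\end{IEEEproof}

\begin{remark}
The hole in \cite[Theorem~1]{MMG} is centered at the belief $\pi^\circ$
with $\rho(\pi^\circ)=\eta_2$, which is the point $x=w$. For a fixed
array, the beliefs in Theorem~\ref{thm:pattern} lie within $O(\sigma)$ of
$\pi^\circ$. So the examples do not show that the hole must be wide. They
show that, without a restriction on $\beta$, the optimal actions inside it
can follow any finite pattern.
\end{remark}

\section{Growth of the Number of Thresholds with the Discount Factor}
\label{sec:count}

Let $K(\beta)$ be the largest $N$ for which there are an arm, a subsidy
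$\eta_2\in[0,1]$, and beliefs $\pi_0<\dots<\pi_N$ at which $V_S-V_{NS}$
alternates in sign and has absolute value at least $(1-\beta)^4$.

\begin{theorem}[Polynomial growth]
\label{thm:count}
For all $\beta$ sufficiently close to one,
\[
(1-\beta)^{-1/300}\le K(\beta)\le2(1-\beta)^{-5/2}.
\]
The lower bound is attained by $(m,\sigma)$-arms with $\sigma=1-\beta$.
\end{theorem}

\begin{IEEEproof}
\emph{Lower bound.} Put $\sigma=1-\beta$, and let $r$ be the largest even
integer not exceeding $\sigma^{-1/300}$. We may assume that $r$ is large.
Set
\[
q=8r^3+1,\qquad m=\frac{8r^2}{q},\qquad n=r^2,\qquad L=8r^3,\qquad
\Delta=\frac1q,\qquad \kappa=\frac{(m\Delta)^6}{(16L)^3}.
\]
The fraction defining $m$ is in lowest terms and $L<q$, so
\eqref{eq:kappa} holds.

For each integer $i$ with $|i|\le r$, take $k=2i-r$. Both $n$ and $k$ are
even, and $|k|\le3\sqrt n$. By Stirling's formula, $b=b(n,k)\ge c/r$ for
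an absolute constant $c>0$. The right side of \eqref{eq:L} is therefore
$7r^3+O(r^2\log r)$, which is less than $L$. The numbers $m$ and $\kappa$
are of order $r^{-1}$ and $r^{-33}$. Hence the right side of
\eqref{eq:delta} is at least a constant times
\[
r^{-7}\,r^{-231}\,r^{-4}\,r^{-20}=r^{-262},
\]
whereas $\delta=2\sigma\le2r^{-300}$. Thus Theorem~\ref{thm:lattice}
applies to all these values of $k$ at once.

Since $nm=r-r/q$, the points $nm+k$ are $2i-r/q$. Their negatives are the
points $2i+r/q$ with $|i|\le r$. As $0<r/q<1$, the two families
interleave, which gives $4r+1\ge(1-\beta)^{-1/300}$ sign changes. By
\eqref{eq:Dgap}, at each of these points
\[
|V_S-V_{NS}|\ge\frac{\sigma^2}{2}
\min\left\{\frac{\sigma\Delta^2}{4m},\frac{\kappa b}{8}\right\}
\ge\sigma^4 .
\]
Here we used that $\Delta^2/m$ is of order $r^{-5}$, that $\kappa b$ is at
least of order $r^{-34}$, and that $\sigma\le r^{-300}$. The subsidy is in
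$(\rho_0,\rho_1)$ because $\sigma<m$.

\emph{Upper bound.} All rewards lie in $[0,1]$. So each of $V_S$ and
$V_{NS}$ is a supremum of affine functions whose values on $[0,1]$ lie in
$[0,1/(1-\beta)]$. Both are therefore convex, with slopes of absolute
value at most $1/(1-\beta)$.

Let $\pi_0<\dots<\pi_N$ be as in the definition of $K(\beta)$, with
$N\ge2$. Let $d_i$ be the slope of the chord of $V_S-V_{NS}$ over
$[\pi_{i-1},\pi_i]$. The chord slopes of each convex function are
increasing in $i$, so $\sum_i|d_{i+1}-d_i|\le4/(1-\beta)$. The $d_i$
alternate in sign, and hence
\[
\frac{4}{1-\beta}\ge\sum_{i=1}^N|d_i|
\ge\sum_{i=1}^N\frac{2(1-\beta)^4}{\pi_i-\pi_{i-1}}
\ge2(1-\beta)^4N^2 .
\]
The last step is the Cauchy--Schwarz inequality. This proves the upper
bound.
\end{IEEEproof}

\section{Concluding Remarks}
\label{sec:conclusion}

Two hidden states and a binary signal impose no restriction on the finite
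patterns of optimal actions over beliefs and subsidies. Any theorem that
bounds the number of thresholds, or the number of reversals in the
subsidy, must therefore restrict the parameters or let the bound grow with
the horizon $1/(1-\beta)$.

Our estimates require $\beta$ to be extremely close to one, and we have
not optimized the exponent $1/300$. The upper bound in
Theorem~\ref{thm:count} ignores sign changes of very small amplitude, and
we do not know whether an arm can have infinitely many thresholds at a
fixed $\beta$. Finally, the drift $m$ comes from the dependence of the
transitions on the action. That dependence can be arbitrarily small, but
the construction does not cover the case $\lambda_i=\mu_i$.

\appendix

\subsection{Proof of Lemma~\ref{lem:upper}}

The random variable that equals $(x\pm1)/(1\pm\sigma^2x)$ with probability
$p_\pm(x)$ has mean $x$ and variance
\[
\frac{(1-\sigma^2x^2)^2}{1-\sigma^4x^2}\le1 .
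\]
Using $(1-m\sigma)^2\le1-m\sigma$, we obtain
\begin{align*}
\sum_\pm p_\pm(x)\Phi(s\varphi_\pm(x))
&\le\frac{\big((1-m\sigma)x-m\big)^2+1}{2m}\\
&\le\Phi(x)-x+\frac{1+m^2}{2m}-\frac{\sigma x^2}{2}+m\sigma x .
\end{align*}
The last two terms sum to at most $\sigma m^2/2\le\kappa/2$. Since
$\Phi\ge0$, it follows that
\begin{equation}
x-w+\beta\sum_\pm p_\pm(x)\Phi(s\varphi_\pm(x))\le\Phi(x)-\kappa/2 .
\label{eq:super}
\end{equation}
Also $\beta\Phi(-x)\le\Phi(x)$. Thus value iteration for
\eqref{eq:bellman}, started at $\Phi$, is nonincreasing, and its limit $v$
is at most $\Phi$. Now \eqref{eq:super} gives $A\le\Phi-\kappa/2$. The
remaining assertions follow from the definitions.

\subsection{Proof of Lemma~\ref{lem:approx}}

The hypothesis gives $\sigma\le\delta\le m\kappa/(6R^2)$. Hence
$\sigma\le\kappa$, $\sigma R\le1/4$ and $\sigma\le1/40$. Let $|x|\le R$.
Then $|\sigma^2x|\le\sigma/4$, and
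\[
|\varphi_\pm(x)-(x-m\pm1)|
=|x\pm1|\,\frac{|m\sigma\pm\sigma^2x|}{1\pm\sigma^2x}\le1.1\,\sigma R .
\]
The points $\varphi_\pm(x)$ and $x-m\pm1$ all lie in $[-1.2R,1.2R]$. On
this interval $0\le U\le R^2/m$, by Lemma~\ref{lem:upper}. Since $U$ is
even and convex, its Lipschitz constant on this interval is at most
\[
\frac{U(2.4R)-U(1.2R)}{1.2R}\le\frac{\Phi(2.4R)}{1.2R}=\frac{2.4R}{m}.
\]

We make three replacements in the formula \eqref{eq:bellman} for $A$.
\begin{enumerate}
\item Replace $\beta v(s\varphi_\pm)$ by $U(\varphi_\pm)$. As $U$ is even
and $\beta U\le v\le U$, the error is at most $2(1-\beta)R^2/m$.
\item Replace $p_\pm$ by $1/2$. The error is at most $\sigma R^2/(8m)$.
\item Replace $\varphi_\pm$ by $x-m\pm1$. The error is at most
$2.64\,\sigma R^2/m$.
\end{enumerate}
The sum of the errors is at most $\epsilon$, so
\begin{equation}
|A(x)-(x-w+P_-U(x))|\le\epsilon .
\label{eq:Aapprox}
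\end{equation}
By \eqref{eq:potential}, $x-w+P_-U=\Phi-\kappa-P_-C$. This gives the first
inequality of \eqref{eq:slack}. Replacing $x$ by $-x$ gives the second.

Convexity gives $P_-U+P_+U\ge2U$. Adding \eqref{eq:Aapprox} at $x$ and
$-x$, we find
\[
G\le G+\Gt=2U(x)-A(x)-A(-x)\le2w+2\epsilon
\le\frac{5}{4m}+\frac32\le\frac2m .
\]

Finally, write $G=\kappa+(P_--1)C+e$ and
$\Gt=\kappa+(P_+-1)C+\tilde e$, where $1$ denotes the identity operator
and $|e|,|\tilde e|\le\epsilon$ on $[-R,R]$. The operators $P_+$ and $P_-$
commute and preserve constants. Hence, on $[-R+2,R-2]$,
\[
(1-P_+)G-(1-P_-)\Gt=(1-P_+)e-(1-P_-)\tilde e .
\]
This proves \eqref{eq:interchange}.

\subsection{Proof of Lemma~\ref{lem:small}}

Since $G,\Gt\ge0$ and $\epsilon\le\kappa$, \eqref{eq:slack} implies
\begin{equation}
C\le2\kappa+P_\pm C\qquad\text{on }[-R,R].
\label{eq:sub}
\end{equation}

\emph{Step 1: A growth bound.} For $0\le x\le mR/2$, put
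$t=\lfloor x/m\rfloor$ and $z=x-tm\in[0,m)$. Started at $x$, the first $t$
steps of the $P_-$ walk have absolute value at most
$x+t\le3x/(2m)\le R$. Iterating \eqref{eq:sub} gives
\begin{equation}
C(x)\le\frac{2\kappa x}{m}+E\,C(z+Y_t).
\label{eq:iterate}
\end{equation}
Using $C\le\Phi$, we bound the expectation by $(m^2+x/m)/(2m)$. As $C$ is
even and $\kappa,m\le1/2$, we conclude that
\[
C(x)\le1+|x|/m^2\qquad\text{for }|x|\le mR/2 .
\]
If $0\le x\le m^2R/4$, then $|z+Y_t|\le3x/(2m)\le mR/2$. So this linear
bound can be used inside \eqref{eq:iterate}. Since
$E|z+Y_t|\le m+\sqrt{x/m}$, we get
\[
C(x)\le\frac{2\kappa|x|}{m}+1+\frac1m+\frac{\sqrt{|x|}}{m^{5/2}}
\qquad\text{for }|x|\le m^2R/4 .
\]
Put $h:=\lceil\kappa^{-2/3}\rceil\le2\kappa^{-2/3}$. Then $4h\le m^2R/4$
and $\kappa\sqrt h\le1$. Therefore
\begin{equation}
C(x)\le5\sqrt h/m^3\qquad\text{for }|x|\le4h .
\label{eq:growth}
\end{equation}

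\emph{Step 2: A bound on increments.} Applying \eqref{eq:sub} twice gives
$C\le4\kappa+P_-P_+C$ on $[-R+2,R-2]$. Equivalently,
\[
C(x-2)-2C(x)+C(x+2)\ge-16\kappa .
\]
Fix $|x|\le2$ and a sign. The sequence $f_j=C(x\pm2j)+8\kappa j^2$,
$0\le j\le h$, is then convex and nonnegative. Hence $f_1-f_0\le f_h/h$.
Since $|x\pm2h|\le4h$, \eqref{eq:growth} gives
\begin{equation}
C(x\pm2)-C(x)\le\frac{5}{m^3\sqrt h}+8\kappa h
\le\frac{7\kappa^{1/3}}{m^3}.
\label{eq:increment}
\end{equation}

\emph{Step 3: Propagation from the origin.} Let $y_j$ be the unique point
of $[m-1,m+1)$ that is congruent to $j(m+1)$ modulo $2$. Thus $y_0=0$ and
$y_1=m-1$. The two points $y_{j+1}-m\pm1$ are exactly the points of
$[-2,2)$ that are congruent to $j(m+1)$. So one of them is $y_j$, and the
other is $y_j+2$ or $y_j-2$. By \eqref{eq:sub} and \eqref{eq:increment},
\[
C(y_{j+1})\le C(y_j)+2\kappa+\frac{7\kappa^{1/3}}{2m^3}
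\le C(y_j)+\frac{4\kappa^{1/3}}{m^3}.
\]
Since $C(0)=0$, condition \eqref{eq:kappa} gives
$C(y_j)\le4L\kappa^{1/3}/m^3\le\Delta^2/(4m)$ for $j\le L$. For
$1\le j\le L$ we also have $|y_j|\ge\|jm\|\ge\Delta$. Hence
\[
U(y_j)=\Phi(y_j)-C(y_j)\ge\frac{\Delta^2}{4m}.
\]

The even convex function $U$ is nondecreasing in $|x|$. Taking $j=1$ shows
that $U(y)\ge\Delta^2/(4m)$ whenever $|y|\ge1-m$, and in particular that
$I\subset(-1,1)$. A point congruent to $j(m+1)$ either equals $y_j$, or
lies outside $[m-1,m+1)$ and so has absolute value at least $1-m$. In both
cases the stated lower bound on $U$ holds.

\end{document}
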